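# Coupled Implicit Flows and the Sharp Depth Advantage of Implicit Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit normalizing flow (ImpFlow) block is defined by a separable equation $z+g_z(z)=x+g_x(x)$. Suppose both branches are $\kappa$-Lipschitz with $\kappa<1$, and put $L=(1+\kappa)/(1-\kappa)$. We show that the known logarithmic advantage of such blocks over residual flows (ResFlows) is optimal: $\ell$ ResFlow blocks represent all $m$-block ImpFlows if and only if $\ell>m\log_2L$. We then consider *coupled* blocks $z=x+g(z,x)$, where $g$ is $\kappa$-Lipschitz in each variable. They obey the same Lipschitz bound and admit the same fixed-point solver, but their advantage is exponentially larger. As $\kappa\to1$, in every dimension $d\ge\frac\pi4\sqrt L$, reproducing all flows with $m$ coupled blocks exactly on $\mathbb R^d$ takes $(\frac\pi8+o(1))\,m\sqrt L$ ImpFlow blocks, or $\Theta(m\sqrt L)$ ResFlow blocks. The lower bound holds even if invertible affine layers are free and only the model density, under a standard Gaussian prior, has to be reproduced. For any fixed bound on the conditioning of the layers, it gives a positive but unquantified error in total variation.

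## 1 Introduction

A normalizing flow turns an invertible map $f:\mathbb R^d\to\mathbb R^d$ into the density

$$p_f(x)=(2\pi)^{-d/2}e^{-\|f(x)\|^2/2}\,|\det J_f(x)|. \tag{1}$$

ResFlows (Behrmann et al., 2019; Chen et al., 2019) build $f$ from blocks $x+g(x)$ with $g$ a contraction. Such a block stretches distances by less than two. Lu et al. (2021) proposed to define a block through an equation $F(z,x)=0$ instead. They analyzed the separable equation $z+g_z(z)=x+g_x(x)$ and left other equations open.

If both branches are $\kappa$-Lipschitz, their block can stretch distances by

$$L=\frac{1+\kappa}{1-\kappa}.$$

Their Theorem 3 then shows that replacing it can take $\log_2L$ ResFlow blocks. The number $L$ also measures the price of a block: fixed-point iteration reduces its error by a factor $\epsilon$ in $O(L\log(1/\epsilon))$ steps. A logarithmic saving is small next to this price. It is also fragile, since Ahn et al. (2022) showed that a separable block is a rescaled pair of ResFlow blocks.

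We determine how much depth an implicit block can save for a given $\kappa$. For separable blocks, the logarithm is the exact answer. However, invertibility and the likelihood formula only need the equation to be contractive in each variable. For these *coupled* blocks the answer in high dimension has order $\sqrt L$. Table 1 summarizes the results.

| Flow to be reproduced | Blocks used | Worst-case number of blocks |
|---|---|---|
| $m$ separable blocks | ResFlow | $\lfloor m\log_2L\rfloor+1$ |
| $m$ coupled blocks | ResFlow | $\Theta(m\sqrt L)$ |
| $m$ coupled blocks | ResFlow, with free affine layers | $(\frac\pi4+o(1))\,m\sqrt L$ |
| $m$ coupled blocks | separable, with any coefficients below 1 | $(\frac\pi8+o(1))\,m\sqrt L$ |

*Table 1: Exact representation on $\mathbb R^d$. The first row concerns maps, for all $d$ and $\kappa$. The other rows hold for both maps and densities, as $\kappa\to1$ with $d\ge\frac\pi4\sqrt L$.*

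Stretching cannot explain the lower bound, because coupled blocks are still $L$-bi-Lipschitz. The obstruction is winding. A coupled block turns every chord by less than a half-turn. Nevertheless, it can wind a curve about $\frac\pi8\sqrt L$ times around a subspace of codimension two. After a differentiation argument, each separable block can undo at most one of these turns.

## 2 Related Work

**Implicit and Monotone Flows** The closest works are Lu et al. (2021) and Ahn et al. (2022). The latter use the equation $x-z=G(x+z)$. This is a special coupled block, but its solution is strongly monotone, so it counts as one layer in our lower bound. The same holds for the monotone layers of Wang et al. (2024). We know of no earlier bound that exceeds order $\log L$ for the number of residual blocks needed to replace one contractive implicit block.

**Depth of Invertible Networks** Bartlett et al. (2018) and Teshima et al. (2020) factor smooth invertible maps into simple ones, at a depth that depends on the target. Koehler et al. (2021) prove depth lower bounds for layers with a limited number of parameters, whereas our layers range over whole function classes. Cheng et al. (2026) describe depth as the length of a path of diffeomorphisms, a view that our upper bounds share. Jaini et al. (2020) use the tails of a density to obstruct Lipschitz flows. We also use the tails, through the shape of their level sets.

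**Spirals and Operator Theory** Freedman and He (1988) and Gutlyanskii and Martio (2001) count the near-isometric factors of a planar logarithmic spiral. See David et al. (2024) for the general factorization problem. Using a slow spiral to force many factors is their idea. Our task is to fit many turns into one block, and to keep the obstruction in high dimension and for densities.

Several other tools are classical. Inequality (3) below is the perturbation condition of Hilding (1948). Linearizing Lipschitz maps by differentiation is standard (Benyamini and Lindenstrauss, 2000). Our matrices are instances of Livšic's triangular model (see Brodskii, 1971), and we bound their resolvents in the manner of Davies and Simon (2006). Lemma 2 is a two-term version of the lemma of Douglas (1966). We prove it without claiming it as new.

## 3 Coupled Implicit Flows

Vector norms are Euclidean, and matrix norms are operator norms unless stated otherwise. Given two points, $\Delta$ denotes the difference of a quantity between them. We fix $0<\kappa<1$ and put

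$$L=\frac{1+\kappa}{1-\kappa},\qquad \Lambda=\frac{\kappa}{\sqrt{1-\kappa^2}}=\frac{L-1}{2\sqrt L}.$$

### 3.1 Residual and Implicit Flows

Following Lu et al. (2021), let

$$\mathcal R=\{\mathrm{Id}+g:\ g\in C^1(\mathbb R^d,\mathbb R^d),\ \mathrm{Lip}(g)<1\},\qquad \mathcal I=\{f_2^{-1}\circ f_1:\ f_1,f_2\in\mathcal R\}.$$

Let $\mathcal I^\kappa\subset\mathcal I$ consist of the blocks whose two residual branches are $\kappa$-Lipschitz. A subscript counts composed blocks, as in $\mathcal R_\ell$ or $\mathcal I^\kappa_m$.

### 3.2 Model Specification

**Definition 1.** A function $g:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ has *coefficient* $\kappa$ if it is $\kappa$-Lipschitz in each argument when the other is fixed. Its *coupled block* is the map $z=f(x)$ defined by

$$x-z+g(z,x)=0. \tag{2}$$

The family of these blocks with $g\in C^1$ is denoted by $\mathcal C^\kappa$.

Taking $g=g_x(x)-g_z(z)$ gives $\mathcal I^\kappa\subset\mathcal C^\kappa$.

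**Proposition 1.** *Eqn. (2) defines an $L$-bi-Lipschitz bijection $f$ of $\mathbb R^d$, and*

$$\|\Delta x-\Delta z\|\le\kappa\,(\|\Delta x\|+\|\Delta z\|). \tag{3}$$

*If $g$ is $C^r$ with $r\ge1$, then $f$ is a $C^r$ diffeomorphism.*

All proofs are in Appendix A.

## 4 Expressiveness Power

Sec. 4.1 introduces the flows that we compare against. Sec. 4.2 settles the separable case. Secs. 4.3 and 4.4 give matching bounds for coupled blocks.

### 4.1 Strongly Monotone Functions

A map $\phi:\mathbb R^d\to\mathbb R^d$ is a *monotone layer with bound $M\ge 1$* if

$$\|\Delta\phi\|\le M\|\Delta x\|,\qquad \langle\Delta\phi,\Delta x\rangle\ge M^{-1}\|\Delta x\|^2 .$$

For small $\alpha>0$ the map $\alpha\phi-\mathrm{Id}$ is then a contraction, so $\phi$ is a bi-Lipschitz bijection. Let $\mathcal F$ be the family of $C^1$ monotone layers. It consists of the positive multiples of ResFlow blocks. Theorem 2 of Lu et al. (2021) states that $\mathcal I=\mathcal F_2$.

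**Definition 2.** The family $\mathcal M_k(M)$ consists of all maps

$$B_k\circ\phi_k\circ B_{k-1}\circ\cdots\circ\phi_1\circ B_0,$$

where each $\phi_j$ is a monotone layer with bound $M$ and each $B_j$ is affine and $M$-bi-Lipschitz. We put $\mathcal M_k=\bigcup_M\mathcal M_k(M)$.

Thus $\mathcal R_\ell\subset\mathcal M_\ell$ and $\mathcal I_\ell\subset\mathcal M_{2\ell}$. This remains true after inserting invertible affine layers such as ActNorm. For $h\in\mathcal M_k$, Eqn. (1) defines $p_h$ almost everywhere.

### 4.2 Comparison of Separable Blocks with ResFlows

**Theorem 1.** *For all $d,m,\ell\ge1$, we have $\mathcal I^\kappa_m\subset\mathcal R_\ell$ if and only if $\ell>m\log_2L$.*

Necessity is the stretching argument of Lu et al. Sufficiency says that, for a given coefficient, no separable flow is harder for ResFlows than the dilation $x\mapsto L^mx$.

### 4.3 Upper Bounds for Coupled Blocks

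**Theorem 2.** *In every dimension,*

$$\mathcal C^\kappa\subset\mathcal F_{\lceil\frac\pi4\sqrt L\rceil}\qquad\text{and}\qquad \mathcal C^\kappa\subset\mathcal R_{\lceil\frac{3\pi}4\sqrt L\rceil}.$$

The proof cuts the straight path from $\mathrm{Id}$ to $f$ at Chebyshev points.

### 4.4 Lower Bounds for Coupled Blocks

Our main result shows that the first of these factorizations is asymptotically optimal in high dimension.

**Theorem 3.** *Let $m,n\ge1$, $k\ge0$ and $d\ge2n$ be integers. Suppose that some $\eta>0$ satisfies*

$$\frac{4n}\pi\coth(n\eta)+\coth\frac\eta2<\Lambda,\qquad k+1<2mn\Big(1-\frac4\pi(1+\ln n)\sinh\eta\Big). \tag{4}$$

*Then there is a smooth $f\in\mathcal C^\kappa_m$ with the following properties.*

1. *For every $h\in\mathcal M_k$, the function $\ln p_f-\ln p_h$ is not essentially bounded. In particular, $p_h\ne p_f$.*
2. *For every $M\ge1$, we have $\inf_{h\in\mathcal M_k(M)}\|p_f-p_h\|_{L^1}>0$.*

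The construction starts from two linear blocks on $\mathbb C^n$ that agree on a complex hyperplane $V$. Their eigenvalues lie on opposite sides of the negative real axis, mostly close to it. Interpolating their *equations* preserves the coefficient, while the determinant of the solution winds almost $n$ times around zero.

We let the interpolation parameter vary slowly with the distance from the common part of the two graphs. This gives a coupled block that spirals around $V$. Copies of the spiral are then placed far from the origin, where the density determines one coordinate of the flow.

**Corollary 1.** *Let $N$ be the least $\ell$ such that every density $p_f$ with $f\in\mathcal C^\kappa_m$ equals $p_h$ for some $h\in\mathcal I_\ell$.*

1. *As $\kappa\to1$, uniformly in $m\ge1$ and $d\ge\frac\pi4\sqrt L$,*
$$N=m\Big(\frac\pi8\sqrt L+O(L^{1/4}\ln L)\Big).$$
*For ResFlows with free invertible affine layers, the same formula holds with $\frac\pi4$ in place of $\frac\pi8$. For plain ResFlows the number is $\Theta(m\sqrt L)$.*
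2. *For fixed $m$ and $d\ge2$, we have $N\ge m\lfloor d/2\rfloor$ when $\kappa$ is close enough to 1.*

*The same statements hold if $h=f$ is required.*

Lu et al. (2021, Theorem 4) show that the Jacobian of a separable block has no negative eigenvalue. By (3), coupled blocks share this property. Hence the property does not bound the required number of separable blocks independently of the dimension.

## 5 Generative Modeling with Coupled Blocks

Inference iterates $z\leftarrow x+g(z,x)$, and sampling iterates $x\leftarrow z-g(z,x)$. Both iterations contract at rate $\kappa$. Differentiating (2) gives

$$\ln\det J_f(x)=\ln\det(I+\partial_xg)-\ln\det(I-\partial_zg).$$

Both partial Jacobians have norm at most $\kappa$. The power series behind the estimator of Chen et al. (2019) therefore satisfy the same bounds as in the separable case. In this sense, the two kinds of implicit block in Table 1 have the same computational guarantees.

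## 6 Conclusions

For a given Lipschitz coefficient, the logarithmic advantage of separable blocks over ResFlows cannot be improved. In high dimension, coupling the two variables raises the advantage to order $\sqrt L$ and no further. This larger advantage survives affine layers and is visible in the density.

Our results count blocks, not parameters, and concern all of $\mathbb R^d$. The gap in Theorem 3 comes from compactness and from the tails, so it may be very small. We make no claim about likelihoods obtained in training. Quantifying the gap, and finding the sharp depth when $d$ is much smaller than $\sqrt L$, remain open.

## A Additional Lemmas and Proofs

### A.1 Proof for Proposition 1

We argue as in the separable case of Lu et al. For fixed $x$, the map $z\mapsto x+g(z,x)$ is a contraction. For fixed $z$, so is $x\mapsto z-g(z,x)$. Hence (2) defines a bijection.

Since $\Delta z-\Delta x=\Delta g$, changing one argument at a time gives (3). The triangle inequality then gives $L^{-1}\|\Delta x\|\le\|\Delta z\|\le L\|\Delta x\|$. If $g$ is $C^r$, the matrices $I+\partial_xg$ and $I-\partial_zg$ are invertible, and the implicit function theorem applies in both directions. ∎

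### A.2 Proof for Theorem 1

The branches $g_x(x)=\kappa x$ and $g_z(z)=-\kappa z$ give the block $x\mapsto Lx$. Maps in $\mathcal R_\ell$ have Lipschitz constant below $2^\ell$, so the inclusion requires $L^m<2^\ell$.

For the converse, call a path $(h_s)$ of $C^1$ diffeomorphisms *slow* if, for every pair of points, $s\mapsto\Delta h_s$ is continuous and piecewise $C^1$ with $\|\partial_s\Delta h_s\|\le\|\Delta h_s\|$. Slowness is preserved by time reversal, concatenation, and composition on the right with a fixed diffeomorphism.

Let $f=(\mathrm{Id}+g_z)^{-1}\circ(\mathrm{Id}+g_x)\in\mathcal I^\kappa$. Put $\tau=\frac12\ln L$, so that $\tanh\tau=\kappa$. For $0\le s\le\tau$, define

$$\phi_s=\cosh s\cdot\mathrm{Id}+\frac{\sinh s}\kappa\,g_x,\qquad \psi_s=\cosh s\cdot\mathrm{Id}+\frac{\sinh s}\kappa\,g_z .$$

These are positive multiples of ResFlow blocks. Expanding the squares gives

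$$\|\Delta\phi_s\|^2-\|\partial_s\Delta\phi_s\|^2=\|\Delta x\|^2-\kappa^{-2}\|\Delta g_x\|^2\ge0.$$

So $(\phi_s)$ is slow, and likewise $(\psi_s)$. Moreover, $\phi_\tau=\psi_\tau\circ f$. Following $\phi_s$ forward and then $\psi_s\circ f$ backward joins $\mathrm{Id}$ to $f$ in time $\ln L$.

By concatenation, every map in $\mathcal I^\kappa_m$ is reached from $\mathrm{Id}$ by a slow path $(h_s)$ of duration $m\ln L$. Put $t=m\ln L/\ell<\ln2$. Grönwall's inequality gives

$$\|\Delta h_{s+t}-\Delta h_s\|\le\int_0^te^{r}\|\Delta h_s\|\,dr=(e^t-1)\|\Delta h_s\|.$$

Since $e^t-1<1$, each of the $\ell$ maps $h_{jt}\circ h_{(j-1)t}^{-1}$ lies in $\mathcal R$. ∎

### A.3 Proof for Theorem 2

**Lemma 1.** *For vectors $x,z$, put $u=x-z$ and $v=x+z$. Then $\|u\|\le\kappa(\|x\|+\|z\|)$ if and only if*

$$\sqrt{1-c^2}\,\|u\|\le\Lambda\|v+cu\|\qquad\text{for all }c\in[-1,1]. \tag{5}$$

*Proof.* For $|c|<1$, expansion gives

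$$\|u\|^2+\frac{\|v+cu\|^2}{1-c^2}=\frac{2\|x\|^2}{1-c}+\frac{2\|z\|^2}{1+c}.$$

The infimum of the right side over $c$ is $(\|x\|+\|z\|)^2$. Now use $\kappa^{-2}-1=\Lambda^{-2}$. ∎

*Proof (Theorem 2).* Let $f\in\mathcal C^\kappa$ and $f_c=\frac{1+c}2\mathrm{Id}+\frac{1-c}2f$. For a pair of points, put $u=\Delta x-\Delta f$ and $v=\Delta x+\Delta f$. Then $2\Delta f_c=v+cu$, and (5) holds by (3).

We choose $1=c_0>\dots>c_k=-1$ and factor $f$ into the maps $\phi_j=f_{c_{j+1}}\circ f_{c_j}^{-1}$. The estimates below show that if $f_{c_j}$ is a $C^1$ diffeomorphism, then so is $\phi_j$. All factors are therefore well defined by induction, starting from $f_{c_0}=\mathrm{Id}$.

*Monotone factors.* Take $k=\lceil\frac\pi4\sqrt L\rceil$, $a=\pi/(2k)$ and $c_j=\cos(2ja)$. Since $a\le2/\sqrt L$, we have $\tau:=\Lambda\sin a<1$. Put

$$\xi=(2j+1)a,\qquad c=\cos\xi\cos a,\qquad w=v+cu,\qquad w'=(\sin\xi\sin a)\,u.$$

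Then $2\Delta f_{c_j}=w+w'$ and $2\Delta f_{c_{j+1}}=w-w'$. As $\sin\xi\le\sqrt{1-c^2}$, Eqn. (5) gives $\|w'\|\le\tau\|w\|$. Hence

$$\|w-w'\|\le\frac{1+\tau}{1-\tau}\|w+w'\|,\qquad \langle w-w',w+w'\rangle\ge\frac{1-\tau}{1+\tau}\|w+w'\|^2.$$

Thus $\phi_j\in\mathcal F$.

*Residual factors.* Take $k=\lceil\frac{3\pi}4\sqrt L\rceil$, $b=\pi/k$ and $c_j=\cos(jb)$. For $1\le j<k$, since $\sin t/t$ decreases on $(0,\pi]$,

$$c_j-c_{j+1}\le b\sin\big((j+\tfrac12)b\big)\le\tfrac32b\sin(jb).$$

By (5), $\mathrm{Lip}(\phi_j-\mathrm{Id})\le\frac32b\Lambda<1$. For $j=0$, we use $\|u\|\le\kappa(1+L)\|\Delta x\|=(L-1)\|\Delta x\|$. This gives

$$\mathrm{Lip}(\phi_0-\mathrm{Id})\le\tfrac12(1-\cos b)(L-1)\le\tfrac14b^2L<1.\qquad∎$$

### A.4 Proof for Theorem 3

We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with real inner product $\langle x,y\rangle=\mathrm{Re}\,x^*y$. Lemmas 2 and 3 provide the linear blocks. Lemma 4 is the obstruction.

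**Lemma 2.** *Suppose $A\in\mathbb C^{n\times n}$ satisfies $\|Ax-x\|\le\kappa_0(\|x\|+\|Ax\|)$ for all $x$. Then $A-I=X+YA$ for some complex matrices with $\|X\|,\|Y\|\le\kappa_0$.*

*Proof.* The matrices $X+YA$ with these norm bounds form a compact convex set. If $A-I$ lies outside it, separation gives a matrix $Z$ with

$$\mathrm{Re}\,\mathrm{tr}\big((A-I)Z\big)>\kappa_0(\|Z\|_{\rm tr}+\|AZ\|_{\rm tr}), \tag{6}$$

where $\|\cdot\|_{\rm tr}$ is the trace norm. After a small perturbation, $Z$ is invertible.

Take polar decompositions $Z=U_1S_1$ and $AZ=U_2S_2$, with $U_1,U_2$ unitary. Diagonalizing $S_1^{-1/2}S_2S_1^{-1/2}$ gives a basis $(v_j)$ and numbers $b_j\ge0$ such that

$$S_1=\sum_jv_jv_j^*,\qquad S_2=\sum_jb_jv_jv_j^*.$$

Put $x_j=U_1v_j$, so that $Z=\sum_jx_jv_j^*$. Comparing the two expressions for $AZ$ gives $Ax_j=b_jU_2v_j$. Therefore

$$\mathrm{Re}\,\mathrm{tr}\big((A-I)Z\big)=\sum_j\mathrm{Re}\,v_j^*(A-I)x_j\le\kappa_0\sum_j(1+b_j)\|v_j\|^2=\kappa_0(\mathrm{tr}\,S_1+\mathrm{tr}\,S_2).$$

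This contradicts (6). ∎

**Lemma 3.** *Given $n\ge1$ and $\eta>0$, define $\kappa_0\in(0,1)$ by*

$$\frac{\kappa_0}{\sqrt{1-\kappa_0^2}}=\Lambda_0:=\frac{4n}\pi\coth(n\eta)+\coth\frac\eta2 .$$

*There is $A\in\mathbb C^{n\times n}$ with the following properties.*

1. *Both $A$ and $A^*$ satisfy the hypothesis of Lemma 2.*
2. *$A-A^*$ has rank one.*
3. *The eigenvalues $a_j$ of $A$ lie in the open upper half-plane, and their principal arguments satisfy*
$$\Theta:=2\sum_j\arg a_j\ge2\pi n-8n(1+\ln n)\sinh\eta.$$

*Proof.* For $1\le j\le n$, put $\xi_j=(j-\frac12)\pi/n$ and

$$\lambda_j=\cos(\xi_j-i\eta)=\cos\xi_j\cosh\eta+i\sin\xi_j\sinh\eta,\qquad \beta_j=\sqrt{\mathrm{Im}\,\lambda_j}>0.$$

Let $S$ be lower triangular, with $S_{jj}=\lambda_j$ and $S_{jl}=2i\beta_j\beta_l$ for $j>l$. Then $S-S^*=2i\beta\beta^*$. Define

$$A=(S-I)(S+I)^{-1}=I-2(S+I)^{-1}.$$

*The resolvent.* For real $c$, the matrix $R=(cI-S)^{-1}$ is lower triangular with $R_{jj}=(c-\lambda_j)^{-1}$. It satisfies

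$$R-R^*=R(S-S^*)R^*=2i\,yy^*,\qquad y=R\beta.$$

Taking $c=-1$ proves property 2. For every real $c$ we obtain $|y_j|^2=\mathrm{Im}\,R_{jj}>0$ and

$$R=\mathrm{diag}(\mathrm{Re}\,R_{jj})+2iK.$$

Here $K$ is lower triangular, with $K_{jj}=|y_j|^2/2$ and $K_{jl}=y_j\bar y_l$ for $j>l$.

Put $T=\sum_j|y_j|^2$, and split $[0,T]$ into consecutive intervals $I_j$ of lengths $|y_j|^2$. The functions $\mathbf 1_{I_j}/y_j$ are orthonormal. In this basis, $K$ is the compression to their span of the Volterra operator $\varphi\mapsto\int_0^{\,\cdot}\varphi$. That operator has norm $2T/\pi$ on $L^2[0,T]$ (Halmos, 1982). Hence

$$\|R\|\le\max_j\frac1{|c-\lambda_j|}+\frac4\pi\sum_j\mathrm{Im}\frac1{c-\lambda_j}. \tag{7}$$

Now let $c=\cos\xi$ with $0\le\xi\le\pi$, and define

$$Q(t)=\cot\frac{t-i\eta}2=i\,\frac{1+e^{-\eta-it}}{1-e^{-\eta-it}}.$$

Then $|Q|\le\coth(\eta/2)$. Also, $\mathrm{Im}\,Q(t)=\sum_{l\in\mathbb Z}e^{-|l|\eta}e^{ilt}$ is the Poisson kernel, which is positive. The formula for a difference of cotangents gives

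$$\frac{\sin\xi}{c-\lambda_j}=\frac12\big(Q(\xi_j-\xi)-Q(\xi_j+\xi)\big).$$

Extend the definition of $\xi_j$ to $j\le2n$, which gives equally spaced points on the circle. By positivity and the Fourier series,

$$\sum_{j=1}^n\mathrm{Im}\frac{\sin\xi}{c-\lambda_j}\le\frac12\sum_{j=1}^{2n}\mathrm{Im}\,Q(\xi_j-\xi)\le n\sum_{l\in\mathbb Z}e^{-2n|l|\eta}=n\coth(n\eta).$$

Substituting into (7) yields

$$\sqrt{1-c^2}\,\|(cI-S)^{-1}\|\le\Lambda_0\qquad(-1\le c\le1). \tag{8}$$

If $z=Ax$ and $u=x-z$, then $x+z=Su$. So (8), applied at $-c$, is condition (5) with $\Lambda_0$ in place of $\Lambda$. Lemma 1 proves property 1 for $A$. The same argument applies to $A^*$, because $S^*$ also satisfies (8).

*The eigenvalues.* The eigenvalue $a_j=(\lambda_j-1)/(\lambda_j+1)$ is a positive multiple of

$$(\lambda_j-1)(\bar\lambda_j+1)=(\sinh\eta+i\sin\xi_j)^2.$$

It therefore lies in the upper half-plane, and

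$$\arg a_j=\pi-2\arctan\frac{\sinh\eta}{\sin\xi_j}\ge\pi-\frac{2\sinh\eta}{\sin\xi_j}.$$

Finally, $\sin\xi_j\ge\min(j,n+1-j)/n$, so $\sum_j1/\sin\xi_j\le2n(1+\ln n)$. This proves property 3. ∎

We will use the following consequence of the Arzelà–Ascoli theorem.

**Compactness.** For any $h^{(\nu)}\in\mathcal M_k(M)$ and any points $x_\nu$, the maps $h^{(\nu)}(x_\nu+\cdot)-h^{(\nu)}(x_\nu)$ have a subsequence that converges locally uniformly to a member of $\mathcal M_k(M)$. To see this, recenter each layer along the orbit of $x_\nu$ so that it fixes the origin. The defining inequalities pass to the limit.

For a path in a plane that avoids the origin, its *winding* is the absolute difference between the final and initial values of a continuous argument. Let $V\subset\mathbb R^d$ be a subspace of codimension two. For a path that avoids $V$, its *winding around $V$* is the winding of its projection to $V^\perp$.

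**Lemma 4.** *Let $V\subset\mathbb R^d$ have codimension two, and let $q>1$. Suppose $\psi:\mathbb R^d\to\mathbb R$ satisfies*

$$\psi(x+v)=\psi(x)\quad(v\in V),\qquad \psi(qx)=q\psi(x). \tag{9}$$

*Suppose also that $\psi=\langle b,h\rangle$ near the origin, for a unit vector $b$ and some $h\in\mathcal M_k$. Then every path in $\{\psi>0\}$ has winding less than $(k+1)\pi$ around $V$.*

*Proof.* By (9), $\psi$ vanishes on $V$. Let $h_0=\mathrm{Id},h_1,\dots,h_J=h$ be the partial compositions of the layers of $h$, including the affine layers. By Rademacher's theorem on $V$, all restrictions $h_j|_V$ are differentiable at almost every point of $V$. Choose such a point $v_0$ in the open neighborhood where $\psi=\langle b,h\rangle$. If $V=\{0\}$, take $v_0=0$.

Along a common subsequence of integers $\nu\to\infty$, the limits

$$H_j(x)=\lim q^\nu\big(h_j(v_0+q^{-\nu}x)-h_j(v_0)\big)$$

exist locally uniformly. Each $H_j$ is a bi-Lipschitz embedding and is linear on $V$. Moreover, $H_0=\mathrm{Id}$, and (9) gives $\langle b,H_J\rangle=\psi$ on all of $\mathbb R^d$.

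The subspaces $V_j=H_j(V)$ have codimension two. Let $\pi_j$ be the orthogonal projection onto $V_j^\perp$. For a path $y(t)$ in $\{\psi>0\}$, put $\gamma_j(t)=\pi_jH_j(y(t))$. This never vanishes, because $H_j$ is injective and $y(t)\notin V$. We have $b\in V_J^\perp$ and $\langle b,\gamma_J\rangle>0$, so $\gamma_J$ has winding less than $\pi$.

We now move backward through the layers. A linear isomorphism between planes acts on arguments by a strictly monotone function $\tilde T$ with $\tilde T(\alpha+\pi)=\tilde T(\alpha)\pm\pi$. For each integer $l\ge1$, it therefore preserves the property of having winding less than $l\pi$.

*Affine layer.* Here $H_j=BH_{j-1}$ for an invertible matrix $B$. The isomorphism $\pi_{j-1}B^{-1}:V_j^\perp\to V_{j-1}^\perp$ sends $\gamma_j$ to $\gamma_{j-1}$. A bound $l\pi$ is thus preserved.

*Monotone layer.* Here $\langle\Delta H_j,\Delta H_{j-1}\rangle\ge M^{-1}\|\Delta H_{j-1}\|^2>0$ for distinct points. Applying this on $V$ shows that $V_j\cap V_{j-1}^\perp=\{0\}$. Let $T$ be the projection onto $V_{j-1}^\perp$ along $V_j$. It restricts to an isomorphism $V_j^\perp\to V_{j-1}^\perp$.

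For each $y=y(t)$ there is $v\in V$ with $T\gamma_j=TH_j(y)=H_j(y)-H_j(v)$. This vector is orthogonal to $V_{j-1}$, so

$$\langle T\gamma_j,\gamma_{j-1}\rangle=\big\langle H_j(y)-H_j(v),\,H_{j-1}(y)-H_{j-1}(v)\big\rangle>0.$$

Hence $T\gamma_j$ and $\gamma_{j-1}$ have continuous arguments that always differ by less than $\pi/2$. A bound $l\pi$ for $\gamma_j$ gives the bound $(l+1)\pi$ for $\gamma_{j-1}$.

There are $k$ monotone layers, so $\gamma_0$ has winding less than $(k+1)\pi$. ∎

*Proof (Theorem 3).* Take $A,\kappa_0,\Theta$ from Lemma 3. Conditions (4) give

$$\kappa_0<\kappa,\qquad (k+1)\pi<m\Theta.$$

We first work in dimension $d=2n$.

**Step 1: a path of linear blocks.** Apply Lemma 2 to $A$ and $A^*$ to obtain $(X_1,Y_1)$ and $(X_{-1},Y_{-1})$. Interpolate them affinely to $(X_s,Y_s)$ for $s\in[-1,1]$. All these matrices have norm at most $\kappa_0$. The equation $z=x+X_sx+Y_sz$ has the solution $z=A_sx$, where

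$$A_s=(I-Y_s)^{-1}(I+X_s),\qquad A_1=A,\qquad A_{-1}=A^*.$$

Let $V=\ker(A-A^*)$, a complex hyperplane, and let $W=\{(Av,v):v\in V\}$. Points of $W$ solve the equation for $s=\pm1$, hence for all $s$. In particular, $A_s=A$ on $V$.

By (3), no $A_s$ has an eigenvalue in $(-\infty,0]$. The sum $\theta(s)$ of the principal arguments of its eigenvalues is therefore a continuous argument of $\det A_s$. It satisfies

$$\theta(1)-\theta(-1)=\Theta. \tag{10}$$

**Step 2: a nonlinear block.** Let $0<\epsilon\le(\kappa-\kappa_0)/4$, to be fixed in Step 3. For $w=(z,x)$, put $\rho(w)=\mathrm{dist}(w,W)$. For $t>0$, define

$$\sigma_t(w)=\sin\Big(\frac\epsilon2\ln\big(\rho(w)^2+t^2\big)\Big),\qquad g_t(w)=X_{\sigma_t(w)}x+Y_{\sigma_t(w)}z.$$

These functions are smooth, since $\rho^2$ is a quadratic form. We can write $g_t=X_0x+Y_0z+\sigma_tE$, where $E$ is linear, has norm at most 2, and vanishes on $W$. Consequently,

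$$\|E(w)\|\,\|\nabla\sigma_t(w)\|\le2\rho\cdot\frac{\epsilon\rho}{\rho^2+t^2}\le2\epsilon.$$

So $g_t$ has coefficient $\kappa_0+2\epsilon$. The same is true of its pointwise limit $g_0$ as $t\to0$, in which the term $\sigma_0E$ is zero on $W$.

Let $f_t$ be the block of $g_t$, for $t\ge0$. These maps are $L$-bi-Lipschitz and fix the origin. They converge pointwise to $f_0$, because

$$(1-\kappa)\|f_t(x)-f_0(x)\|\le\|(g_t-g_0)(f_0(x),x)\|.$$

With $q=e^{2\pi/\epsilon}$, the equation of $f_0$ is invariant under scaling by $q$ and under translation by $W$. By uniqueness of its roots,

$$f_0(qx)=qf_0(x),\qquad f_0(x+v)=f_0(x)+Av\quad(v\in V). \tag{11}$$

**Step 3: the winding of $m$ blocks.** Choose a unitary matrix $U$ with $UAV=V$, and a unit vector $e\perp V$. Let $(Uf_0)^m$ denote the $m$-fold iterate, and put

$$\psi(x)=\langle e,(Uf_0)^m(x)\rangle.$$

By (11), $\psi$ satisfies (9). For $r>0$, define $y_m(r)=re$ and $y_{j-1}(r)=(Uf_0)^{-1}(y_j(r))$. Then $\psi(y_0(r))=r>0$, and

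$$y_j=UA_{s_j}y_{j-1},\qquad s_j=\sin(\epsilon\ln\rho_j),\qquad \rho_j=\rho\big(f_0(y_{j-1}),y_{j-1}\big).$$

For every $x$ we have

$$\mathrm{dist}(x,V)\le\rho(f_0(x),x)\le(1+L)\,\mathrm{dist}(x,V).$$

The map $Uf_0$ is $L$-bi-Lipschitz and sends $V$ onto $V$. It follows that

$$L^{-m}r\le\rho_j\le2L^{m+1}r. \tag{12}$$

The matrix $UA_s$ preserves $V$, and its restriction to $V$ does not depend on $s$. It therefore acts on $\mathbb C^n/V$ as multiplication by $\alpha\det A_s$, for a constant $\alpha\ne0$. Thus

$$e^*y_0(r)=r\prod_{j=1}^m\big(\alpha\det A_{s_j(r)}\big)^{-1}.$$

Up to a constant, $-\sum_j\theta(s_j(r))$ is a continuous argument of this number.

Put $r_\pm=\exp(\pm\pi/(2\epsilon))$. The constants in (12) do not depend on $\epsilon$, so $s_j(r_\pm)\to\pm1$ as $\epsilon\to0$. By (10), the winding of $y_0|_{[r_-,r_+]}$ around $V$ tends to $m\Theta$. Fix $\epsilon$ so small that this winding exceeds $(k+1)\pi$.

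**Step 4: copies in the tails.** For $0\le j<m$, put $g_t^{(j)}(z,x)=U^{-j}g_t(U^jz,U^jx)$. Its block is $U^{-j}f_tU^j$. Applied in increasing order of $j$, these blocks compose to $U^{-m}(Uf_t)^m$.

Choose a smooth function $\chi:\mathbb R^{2d}\to[0,1]$ with compact support, equal to 1 on the closed unit ball, and satisfying $\|w\|\|\nabla\chi(w)\|\le\epsilon$. A suitable function of $\epsilon\ln\|w\|$ has these properties. Since $\|g_t^{(j)}(w)\|\le2\|w\|$, the product $\chi g_t^{(j)}$ has coefficient $\kappa_0+4\epsilon\le\kappa$.

Put $a=U^{-m}e$ and $x_\nu=\nu Da$ for $\nu\ge1$. Take $D$ so large that the terms of

$$G^{(j)}(z,x)=\sum_{\nu\ge1}\big(\chi g^{(j)}_{1/\nu}\big)(z-x_\nu,\,x-x_\nu)$$

have disjoint supports. The sum is locally finite, so $G^{(j)}$ is smooth, and its partial Jacobians have norm at most $\kappa$. Let $f\in\mathcal C^\kappa_m$ be the composition of the blocks of $G^{(0)},\dots,G^{(m-1)}$.

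If $\|x\|\le\frac12L^{-m}$, all input–output pairs along the orbit of $x$ under the blocks $U^{-j}f_{1/\nu}U^j$ lie in the unit ball. Uniqueness of roots gives

$$f(x_\nu+x)=x_\nu+U^{-m}(Uf_{1/\nu})^m(x).$$

The last term converges to $U^{-m}(Uf_0)^m(x)$, because the $f_t$ are uniformly Lipschitz and converge pointwise.

We use the following elementary limit. If $\|u_\nu\|\to\infty$, $u_\nu/\|u_\nu\|\to b$ and $\delta_\nu\to\delta$, then $\|u_\nu+\delta_\nu\|-\|u_\nu\|\to\langle b,\delta\rangle$. For $x$ near the origin, it gives

$$\|f(x_\nu+x)\|-\|f(x_\nu)\|\longrightarrow\langle a,U^{-m}(Uf_0)^m(x)\rangle=\psi(x). \tag{13}$$

If $d>2n$, extend each block by the identity on the remaining coordinates. Add those coordinates to $V$, and let $\psi$ ignore them. Then (9), (13) and the winding bound of Step 3 remain true.

**Step 5: the density needs more than $k$ layers.** Suppose $h\in\mathcal M_k$ and $\ln p_f-\ln p_h$ is essentially bounded. Both maps are bi-Lipschitz, so their log-determinants are essentially bounded. By (1) and continuity, $\|h\|^2-\|f\|^2$ is bounded everywhere. Hence $\|h(y)\|-\|f(y)\|\to0$ as $\|y\|\to\infty$.

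By compactness, along a subsequence,

$$h(x_\nu+\cdot)-h(x_\nu)\to h_\infty\in\mathcal M_k,\qquad h(x_\nu)/\|h(x_\nu)\|\to b.$$

Therefore $\|h(x_\nu+x)\|-\|h(x_\nu)\|\to\langle b,h_\infty(x)\rangle$. Comparing with (13) gives $\psi=\langle b,h_\infty\rangle$ near the origin. Lemma 4 now contradicts Step 3. This proves the first claim.

**Step 6: the gap in total variation.** Suppose $h^{(\nu)}\in\mathcal M_k(M)$ and $p_{h^{(\nu)}}\to p_f$ in $L^1$. The maps $h^{(\nu)}$ are uniformly Lipschitz. The points $h^{(\nu)}(0)$ are bounded, since otherwise the mass of $p_{h^{(\nu)}}$ on the unit ball would tend to zero along a subsequence. By compactness, a subsequence converges locally uniformly to some $h\in\mathcal M_k(M)$.

Let $\mathbf x$ be a random vector with density $p_f$. The law of $h^{(\nu)}(\mathbf x)$ is within total variation distance $\frac12\|p_f-p_{h^{(\nu)}}\|_{L^1}$ of the standard Gaussian. Along the subsequence, it also converges weakly to the law of $h(\mathbf x)$. So $h(\mathbf x)$ is standard Gaussian. The change-of-variables formula for bi-Lipschitz maps gives $p_h=p_f$ almost everywhere, which contradicts the first claim. ∎

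### A.5 Proof for Corollary 1

The upper bounds hold for maps, hence for densities. They follow from Theorem 2, from $\mathcal I=\mathcal F_2$, and from the fact that every member of $\mathcal F$ is a positive multiple of a ResFlow block.

It suffices to prove the lower bounds for densities. For large $L$, let $n$ be the largest integer with $4n/\pi+5\sqrt n\le\Lambda$, and put $\eta=n^{-1/2}$. Then

$$n=\frac\pi8\sqrt L-O(L^{1/4}),\qquad 2n\le\frac\pi4\sqrt L\le d.$$

Since $\coth t\le1+1/t$, the first condition in (4) holds. The second holds for every

$$k\le m\Big(\frac\pi4\sqrt L-CL^{1/4}\ln L\Big),$$

where $C$ is a sufficiently large absolute constant. Apply Theorem 3, recalling that $\mathcal I_\ell\subset\mathcal M_{2\ell}$ and that $\ell$ ResFlow blocks with affine layers form a member of $\mathcal M_\ell$. This proves the first part.

For the second part, take $n=\lfloor d/2\rfloor$ and $k=2mn-2$. The second condition in (4) holds for small $\eta$. With $\eta$ fixed, the first holds when $\kappa$ is close to 1. Theorem 3 then excludes $mn-1$ separable blocks. ∎
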